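# How Large Can a Minimal MeDIL Causal Model with Strong Dependencies Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

A minimal measurement dependence inducing latent (MeDIL) causal model on $n$ measurements can need $n^2/4$ latents. We show that this requires weak dependencies. Suppose a MeDIL causal model generates the measurements, and every pair with a common cause has dependence strength at least $\lambda$. Strength may be absolute correlation, squared distance correlation, or normalized mutual information. Then a vertex-minimal model has at most $0.757\,n/\lambda$ latents, and the constant cannot be lowered below $1/2$. For $n^{-1/2}\le\lambda\le1/5$, the largest possible number of edges in an edge-minimal clique cover model is $\Theta\big(n\lambda^{-2}(1+\ln(\lambda^2n))\big)$. The upper bounds assume neither linearity nor Gaussianity. For binary measurements, it follows that a faithful model needing $\theta$ latents has at least $\theta/2$ dependencies that each take $\Omega(\theta^2/n^2)$ samples to detect.

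## 1 INTRODUCTION

In many studies, the recorded variables do not influence one another, and all dependence among them comes from hidden causes. Markham and Grosse-Wentrup (2020) formalize this setting with MeDIL causal models (MCMs). They test each pair of measurements for independence, cover the resulting dependency graph with cliques, and introduce one latent per clique. Minimizing the number of cliques, or their total size, gives a minimal model (minMCM).

Such a model can be very large. Their Proposition 10 shows that latents can outnumber measurements, and the general upper bound they quote is the $n^2/4$ of Erdős et al. (1966). Their analysis of a questionnaire with 61 items returns 614 latents.

The bound $n^2/4$ cannot be improved for arbitrary graphs. However, a dependency only appears in the estimated graph if it is strong enough to detect. We therefore ask how large a minMCM can be when the data come from an MCM in which every pair with a common cause has dependence strength at least $\lambda$. For each of three standard measures of strength, including the distance correlation used in the original analysis, we prove that

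1. at most $0.757\,n/\lambda$ latents are needed, and some models need $(\frac12-o(1))\,n/\lambda$ as $\lambda\to0$ with $\lambda\ge2/n$;
2. for $n^{-1/2}\le\lambda\le1/5$, the worst-case number of edges of an edge-minimal minMCM is within a factor 24 of $n\lambda^{-2}(1+\ln(\lambda^2n))$;
3. for $\lambda\ge n^{-1/2}$, a single model meets both upper bounds up to constant factors.

The upper bounds follow from a statement that needs no faithfulness and no minimum strength: in every MCM, some $0.757\,n/\lambda$ of the true latents supply a common cause for every pair whose dependence has strength at least $\lambda$.

Section 2 gives definitions and an inequality shared by the three measures. Section 3 proves the upper bounds, and Section 4 constructs the examples. Section 5 treats computation and sample size, Section 6 returns to the questionnaire, and Section 7 states what remains open.

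### 1.1 RELATED WORK

Textor et al. (2015) used edge clique covers to show that minimizing the number of hidden variables behind a marginal independence graph is NP-hard. Every graph has a cover with at most $n^2/4$ cliques (Erdős et al., 1966) and one of total size at most $n^2/2$ (Győri and Kostochka, 1979; Chung, 1981). Davoodi et al. (2015) show that the complement of a perfect matching needs total size $\Theta(n\log n)$. None of these results involves the strength of the dependencies.

Our assumption is an unconditional, pairwise version of strong faithfulness (see Uhler et al., 2013). It excludes large induced stars from the dependency graph. That alone does not give a linear bound, because even graphs with no independent set of size four can need superlinearly many cliques (Nguyen et al., 2023).

The closest work is by Kela et al. (2020). They decompose the observed covariance matrix into a diagonal matrix and positive semidefinite summands, one supported on the children of each independent latent. The covariance case of Proposition 5 below is their argument. The information case uses the chain rule, in the spirit of Steudel and Ay (2015).

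The best bound on latents that we can extract from earlier work combines this decomposition with a theorem of de Carli Silva et al. (2016): a sum $\Sigma$ of positive semidefinite $n\times n$ matrices has a reweighted subsum $\Sigma'$ with $O(n/\varepsilon^2)$ terms and $\Sigma\preceq\Sigma'\preceq(1+\varepsilon)\Sigma$. Taking $\varepsilon=\lambda/2$ keeps every correlation of size at least $\lambda$ nonzero, so $O(n/\lambda^2)$ latents suffice for Pearson correlation. We improve this to the optimal order $n/\lambda$.

We also borrow three combinatorial tools. The first is the pricing analysis of greedy set cover (Lovász, 1975; Chvátal, 1979), whose usual logarithmic loss we avoid. The second is sampling with shared random thresholds (Kleinberg and Tardos, 2002). Applied directly to Proposition 5, it gives $O(n\lambda^{-2}\log n)$ edges; we sharpen the logarithm and control the number of latents at the same time. The third is the shift graph of Erdős and Hajnal (1968), which enters the matching lower bound.

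## 2 MEDIL CAUSAL MODELS WITH STRONG DEPENDENCIES

We write $[n]=\{1,\dots,n\}$, and a pair always has two distinct elements.

**Definition 1 (MeDIL causal model).** An *MCM* is a finite directed acyclic graph whose vertices are latents and measurements $M_1,\dots,M_n$. Each measurement has at least one parent and no children, and each latent has at least one child. The MCM *generates* a distribution if each vertex is a function of its parents and its own noise variable, with mutually independent noises.

A *root* is a latent without parents. We number the roots $1,\dots,K$ and let $C_k\subseteq[n]$ index the measurements descending from root $k$.

**Definition 2 (Dependency graph and minimal sizes).** The *dependency graph* $D$ joins $i$ and $j$ when $M_i$ and $M_j$ are dependent. An *edge clique cover* is a family of cliques such that each edge lies in one of them. Let $\theta(D)$ be the least number of cliques in such a cover, and $\sigma(D)$ the least sum of their sizes.

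These are the number of latents in the vertex-minimal minMCM and the number of edges in the edge-minimal minMCM of Markham and Grosse-Wentrup. An isolated vertex of $D$ needs one private latent and one edge, which we do not count.

Two measurements that lie in no common $C_k$ are independent. If the converse also holds, we call the distribution *pairwise faithful* to the MCM. In that case $C_1,\dots,C_K$ is an edge clique cover of $D$.

**Definition 3 (Strength).** The *strength* $\rho_{ij}$ is one of the following, with the same choice for all pairs:

- the absolute Pearson correlation, for real measurements with finite positive variance;
- the squared distance correlation (Székely et al., 2007), under the same conditions;
- the normalized mutual information $I(M_i;M_j)/\sqrt{H(M_i)H(M_j)}$, for discrete measurements with finite positive entropy.

For $\lambda>0$, a distribution is *$\lambda$-strong* if it is generated by an MCM, is pairwise faithful to it, and has $\rho_{ij}\ge\lambda$ on every edge of $D$.

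We use the following standard form of distance correlation (Lyons, 2013). Let $M'$ be an independent copy of $M=(M_1,\dots,M_n)$, let $d_i=|M_i-M_i'|$, and put
$$A_i=d_i-\mathbb E[d_i\mid M]-\mathbb E[d_i\mid M']+\mathbb E d_i. \tag{1}$$
The squared distance correlation of $M_i$ and $M_j$ is the Pearson correlation of $A_i$ and $A_j$.

**Example 4 (Two distributions with the same graph).** Let $n=2d$. Place an independent standard Gaussian latent on each edge of the complete bipartite graph $K_{d,d}$, and let each measurement be the sum of its incident latents. Then $D=K_{d,d}$ and $\theta(D)=n^2/4$. Every nonzero correlation between distinct measurements equals $2/n$.

Now let $d$ be a power of two and $H$ a $d\times d$ Hadamard matrix. The Gaussian distribution with covariance
$$\begin{pmatrix}I&H/\sqrt n\\ H^{\top}/\sqrt n&I\end{pmatrix}$$
has the same dependency graph, but its nonzero correlations have size $\lambda=n^{-1/2}$. Here $\theta(D)=n/(4\lambda^2)$. A bound of order $n/\lambda$ must therefore use the causal structure, and cannot follow from positive semidefiniteness alone.

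The causal structure enters through the next proposition. Each measurement divides a unit budget among its roots, and two measurements can be strongly dependent only if their budgets overlap.

**Proposition 5.** *For any distribution generated by an MCM and each measure in Definition 3, there are numbers $w_{ik}\ge0$ with $\sum_kw_{ik}\le1$ and $w_{ik}=0$ for $i\notin C_k$, such that every pair satisfies*
$$\rho_{ij}\le\sum_{k}\sqrt{w_{ik}w_{jk}}. \tag{2}$$
*If each measurement takes at most $q\ge2$ values, this also holds for $\rho_{ij}=\sqrt{\chi^2_{ij}}/(q-1)$. Here $\chi^2_{ij}$ is the $\chi^2$-divergence of the law of $(M_i,M_j)$ from the product of its marginals.*

*Proof.* Assign each latent to one of its root ancestors, with each root assigned to itself. Let $Z_k$ collect the noises of the latents assigned to root $k$. The $Z_k$ and the measurement noises are mutually independent, and $M_i$ is a function of its own noise and of those $Z_k$ with $i\in C_k$. Hence

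- (a) distinct measurements are conditionally independent given $Z=(Z_1,\dots,Z_K)$;
- (b) if $i\notin C_k$, then $Z_k$ is independent of $(M_i,Z_{<k})$.

*Correlation and $\chi^2$.* Let $X_i$ be a vector-valued function of $M_i$ with mean zero and $\mathbb E\|X_i\|^2\le1$. Set
$$\Delta_{ik}=\mathbb E[X_i\mid Z_{\le k}]-\mathbb E[X_i\mid Z_{<k}],\qquad w_{ik}=\mathbb E\|\Delta_{ik}\|^2.$$
Martingale differences are orthogonal, so $\sum_kw_{ik}\le1$. By (b), $w_{ik}=0$ for $i\notin C_k$. By (a) and orthogonality, $\mathbb E X_iX_j^\top=\sum_k\mathbb E\Delta_{ik}\Delta_{jk}^\top$. In the Frobenius norm this gives
$$\|\mathbb E X_iX_j^\top\|_F\le\sum_k\mathbb E\big[\|\Delta_{ik}\|\,\|\Delta_{jk}\|\big]\le\sum_k\sqrt{w_{ik}w_{jk}}.$$
For correlation, take $X_i$ to be $M_i$ standardized. For $\chi^2$, let the coordinates of $\sqrt{q-1}\,X_i$ be an orthonormal basis of the mean-zero functions of $M_i$. There are at most $q-1$ coordinates, and Parseval's identity makes the left side $\sqrt{\chi^2_{ij}}/(q-1)$.

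*Distance correlation.* Take two independent copies of the whole model. The variables $A_i$ in (1) satisfy (a) and (b) with $(Z_k,Z_k')$ in place of $Z_k$. Apply the correlation case to them.

*Mutual information.* Let $h_{ik}=I(M_i;Z_k\mid Z_{<k})$ and $w_{ik}=h_{ik}/H(M_i)$. The chain rule gives $\sum_kh_{ik}=I(M_i;Z)\le H(M_i)$, and (b) gives $h_{ik}=0$ for $i\notin C_k$. Moreover,
$$I(M_i;M_j\mid Z_{<k})\le I(M_i;M_j,Z_k\mid Z_{<k})=h_{ik}+I(M_i;M_j\mid Z_{\le k}).$$
By symmetry, the outer inequality also holds with $h_{jk}$ in place of $h_{ik}$. Summing over $k$ and using (a), we obtain
$$I(M_i;M_j)\le\sum_k\min(h_{ik},h_{jk})\le\sum_k\sqrt{h_{ik}h_{jk}}.$$
Dividing by $\sqrt{H(M_i)H(M_j)}$ gives (2). ∎

## 3 STRONG DEPENDENCIES HAVE SMALL EDGE CLIQUE COVERS

This section uses only the conclusion of Proposition 5, so it applies to all four measures there. Write
$$F_\lambda=\{\{i,j\}:\rho_{ij}\ge\lambda\},\qquad W_k=\sum_iw_{ik},\qquad \gamma=\sqrt{\frac{\pi^2-3}{12}}<0.757.$$
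Note that $\sum_kW_k\le n$. We begin with the main result.

**Proposition 6.** *For any distribution generated by an MCM and any $\lambda>0$, there is a set of at most $\gamma n/\lambda$ roots whose sets $C_k$ cover every pair in $F_\lambda$. In particular, every $\lambda$-strong distribution satisfies*
$$\theta(D)\le\gamma n/\lambda.$$

*Proof.* Let $\mathcal C$ be any family of subsets of $[n]$ such that each $C_k$ is contained in a member of $\mathcal C$. By (2), each pair in $F_\lambda$ lies in some $C_k$. Repeatedly select a member of $\mathcal C$ containing the most uncovered pairs of $F_\lambda$, until all are covered. If a step covers $u$ new pairs, give each of them the price $y=1/u$. The number $g$ of steps is the sum of all prices.

We claim that, for each $k$,
$$\sum_{\{i,j\}\in F_\lambda}y_{ij}\sqrt{w_{ik}w_{jk}}\le\gamma W_k. \tag{3}$$
Only pairs inside $C_k$ contribute, and we may assume there is at least one. List them as $p_1,\dots,p_m$ in reverse order of being covered, breaking ties arbitrarily. Just before $p_t$ is covered, all of $p_1,\dots,p_t$ are uncovered and lie in one member of $\mathcal C$. Thus $p_t$ has price at most $1/t$.

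For $p_t=\{i,j\}$, put $z_t=\sqrt{w_{ik}w_{jk}}$. If $p_1=\{a,b\}$, then $w_{ak}^2+w_{bk}^2\ge2z_1^2$. Therefore
$$W_k^2=\sum_iw_{ik}^2+2\sum_{i<j}w_{ik}w_{jk}\ge4z_1^2+2\sum_{t\ge2}z_t^2.$$
By Cauchy–Schwarz,
$$\Big(\sum_t\frac{z_t}{t}\Big)^2\le\Big(\frac12+\sum_{t\ge2}\frac1{t^2}\Big)\Big(2z_1^2+\sum_{t\ge2}z_t^2\Big)\le\Big(\frac{\pi^2}6-\frac12\Big)\frac{W_k^2}2=\gamma^2W_k^2.$$
This proves (3). Combining (2) and (3),
$$\lambda g\le\sum_{\{i,j\}\in F_\lambda}y_{ij}\rho_{ij}\le\gamma\sum_kW_k\le\gamma n.$$
Taking $\mathcal C=\{C_1,\dots,C_K\}$ proves the first statement. For a $\lambda$-strong distribution, $F_\lambda$ is the edge set of $D$ and each $C_k$ is a clique, which proves the second. ∎

The usual greedy analysis sums $1/t$ and loses a logarithm. The form of (2) lets us sum $1/t^2$ instead.

The selected roots may still have many descendants. We next shrink the sets $C_k$ while keeping the number of latents of the same order.

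**Proposition 7.** *Let $n^{-1/2}\le\lambda\le1$ and $\ell=1+\ln(\lambda^2n)$. For any distribution generated by an MCM, there are sets $B_k\subseteq C_k$ covering every pair in $F_\lambda$, such that at most $2n/\lambda$ of them are nonempty and*
$$\sum_k|B_k|\le24\,n\ell/\lambda^2.$$
*For a $\lambda$-strong distribution these sets form an edge clique cover, so $\sigma(D)\le24\,n\ell/\lambda^2$.*

*Proof.* Put $T=8\ell/\lambda^2$. Draw independent exponential variables $\tau_k$ of mean one, and start with
$$B_k=\Big\{i:\ \tau_k<\min\Big(Tw_{ik},\frac{W_k}{2\lambda}\Big)\Big\}\subseteq C_k.$$
Since $\Pr(\tau_k<x)\le x$ for $x\ge0$, the expected number of nonempty sets is at most $n/(2\lambda)$. Their expected total size is at most $Tn$.

Fix $\{i,j\}\in F_\lambda$. This pair is missed by all the $B_k$ with probability $e^{-\mu}$, where
$$\mu=\sum_k\min\Big(Tw_{ik},\,Tw_{jk},\,\frac{W_k}{2\lambda}\Big).$$
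Roots with $W_k=0$ contribute nothing, and we omit them from the sums below. Let $J$ be the set of $k$ for which the minimum equals $T\min(w_{ik},w_{jk})$. Either $J$ or its complement contributes at least $\lambda/2$ to the right side of (2).

In the first case, Cauchy–Schwarz gives
$$\frac{\lambda^2}4\le\sum_{k\in J}\min(w_{ik},w_{jk})\sum_{k\in J}\max(w_{ik},w_{jk})\le\frac{2\mu}T,$$
so $\mu\ge\ell$. In the second case, put $r_{ij}=\sum_kw_{ik}w_{jk}/W_k$. Then
$$\frac{\lambda^2}4\le r_{ij}\sum_{k\notin J}W_k\le2\lambda\mu\, r_{ij},$$
so $e^{-\mu}\le1/(e\mu)\le8r_{ij}/(e\lambda)$.

We have $\sum_{i<j}r_{ij}\le\sum_kW_k/2\le n/2$. The number $U$ of missed pairs therefore satisfies
$$\mathbb EU\le\frac{n^2}2e^{-\ell}+\frac{4n}{e\lambda}=\frac n{2e\lambda^2}+\frac{4n}{e\lambda}\le\frac{2n}{\lambda^2}.$$
Hence $\mathbb E\big[\sum_k|B_k|+2U\big]\le12\,n\ell/\lambda^2$.

A nonnegative variable exceeds twice a positive upper bound on its mean with probability less than $1/2$. So some outcome has both at most $n/\lambda$ nonempty sets and $\sum_k|B_k|+2U\le24\,n\ell/\lambda^2$.

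Fix this outcome and the set of roots from Proposition 6. For each missed pair, choose one of those roots $k$ with the pair in $C_k$, and add both elements to $B_k$. This adds at most $2U$ to the total size and creates at most $\gamma n/\lambda$ further nonempty sets. ∎

## 4 LARGE MINIMAL MODELS WITH STRONG DEPENDENCIES

One construction provides examples for all three measures in Definition 3.

**Proposition 8.** *Let $S_1,\dots,S_n$ be nonempty sets with union $[K]$, and put*
$$c_{ij}=\frac{|S_i\cap S_j|}{\sqrt{|S_i|\,|S_j|}}.$$
*Suppose every nonzero $c_{ij}$ exceeds $\lambda$. For each measure in Definition 3, there is a $\lambda$-strong distribution in which $M_i$ and $M_j$ are dependent exactly when $S_i\cap S_j\ne\emptyset$. For correlation and normalized mutual information, it suffices that every nonzero $c_{ij}$ is at least $\lambda$.*

*Proof.* Take independent nonconstant latents $L_1,\dots,L_K$ of finite variance, and set $M_i=\sum_{k\in S_i}L_k$. Measurements sharing a latent have positive covariance, so the distribution is pairwise faithful and has the stated graph. It remains to choose the laws of the latents.

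For correlation, standard Gaussian latents give $\rho_{ij}=c_{ij}$.

For mutual information, let $L_k$ be uniform on $\{0,2^k\}$. Then $M_i$ encodes exactly the latents in $S_i$. In bits, $H(M_i)=|S_i|$ and $I(M_i;M_j)=|S_i\cap S_j|$, so again $\rho_{ij}=c_{ij}$.

For distance correlation, let $t>1$ and $L_k=t^k\xi_k$, where $\xi_k$ is Bernoulli with mean $t^{-k}$. We show that $\rho_{ij}\to c_{ij}$ as $t\to\infty$. Let $L'$ be an independent copy of $L$, and let
$$\Pi f=f-\mathbb E[f\mid L]-\mathbb E[f\mid L']+\mathbb Ef.$$
This is an orthogonal projection on the square-integrable functions of $(L,L')$. Since $|x-x'|=x+x'-2\min(x,x')$, equation (1) becomes $A_i=-2\Pi\min(M_i,M_i')$.

On nonnegative numbers, $\min$ is jointly superadditive, and it is subadditive in each argument separately. Thus
$$0\le\min(M_i,M_i')-\sum_{k\in S_i}\min(L_k,L_k')\le\sum_{k\ne l}\min(L_k,L_l').$$
For $k\ne l$, the second moment of $\min(L_k,L_l')$ is $t^{-|k-l|}\le1/t$. Consequently
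$$\Big\|A_i+2\sum_{k\in S_i}V_k\Big\|_2\le2K^2t^{-1/2},$$
where
$$V_k=\Pi\min(L_k,L_k')=t^k(\xi_k-t^{-k})(\xi_k'-t^{-k}).$$
The $V_k$ are orthogonal, with norms $1-t^{-k}\to1$. So $\mathbb EA_iA_j\to4|S_i\cap S_j|$, including when $i=j$. Hence $\rho_{ij}\to c_{ij}$, and a large enough $t$ works. ∎

The first consequence is that the constant in Proposition 6 cannot be replaced by anything below $1/2$.

**Proposition 9.** *Let $2/n\le\lambda<1$. For each measure in Definition 3, there is a $\lambda$-strong distribution with*
$$\theta(D)=\lfloor n/2\rfloor\,(\lceil1/\lambda\rceil-1).$$
*For correlation and normalized mutual information, the value $\lfloor n/2\rfloor\lfloor1/\lambda\rfloor$ is attained.*

*Proof.* Let $d$ be $\lceil1/\lambda\rceil-1$ or $\lfloor1/\lambda\rfloor$, respectively. Then $1\le d\le\lfloor n/2\rfloor$, so there is a $d$-regular bipartite graph with $\lfloor n/2\rfloor$ vertices on each side. Let $S_i$ be the set of edges at vertex $i$. If $n$ is odd, give the remaining vertex a private element.

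Adjacent vertices have $c_{ij}=1/d$, and other pairs have $c_{ij}=0$, so Proposition 8 applies. The graph has no triangles, so each of its $d\lfloor n/2\rfloor$ edges needs its own clique. ∎

For edges there are two questions, because letting latents cause other latents can save edges. For instance, join an independent set of size $s$ completely to a clique of size $n-s$. Then $\sigma(D)\ge s(n-s)$. Yet $n+s$ edges suffice: give each independent vertex its own root, and make all the roots parents of one further latent that causes the clique. The edge bound in Proposition 8 of Markham and Grosse-Wentrup (2020) should therefore be read as applying to models without such links. We give lower bounds both without and with them.

**Proposition 10.** *Let $n^{-1/2}\le\lambda\le1/5$ and $\ell=1+\ln(\lambda^2n)$, and fix a measure in Definition 3.*

*(i) Some $\lambda$-strong distribution has $\sigma(D)\ge n\ell/(24\lambda^2)$.*

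*(ii) For some $\lambda$-strong distribution, every MCM to which it is pairwise faithful has at least $n\ell/(60\lambda^2\log_2n)$ edges, even if latents may cause other latents.*

*Proof.* Put $s=\lfloor1/(5\lambda^2)\rfloor$. Since $1/(5\lambda^2)\ge5$ and $\lambda^2n\ge1$,
$$\frac1{6\lambda^2}\le s\le\frac1{5\lambda^2},\qquad\log_2(2\lambda^2n)\ge\ell.$$

(i) Let $m=\lfloor\sqrt{5\lambda^2n}\rfloor\ge2$. Then $m\ge\frac23\sqrt{5\lambda^2n}$, so $m^2\ge2\lambda^2n$ and $\log_2m\ge\ell/2$.

Let $X$ consist of the triples $(r,a,b)$ with $r\in[s]$ and $1\le a<b\le m$. We have $|X|\le sm^2/2\le n/2$. Add a set $Y$ of $n-|X|\ge n/2$ further vertices. Index the latents by pairs $(r,U)$ with $r\in[s]$ and $U\subseteq[m]$. For $y\in Y$, let $S_y$ contain all the latents, and let
$$S_{(r,a,b)}=\{(r,U):a\in U,\ b\notin U\}.$$

Each set $S_{(r,a,b)}$ has $2^m/4$ elements. An intersection of two of them is either empty or specified by at most four consistent conditions on $U$, in which case it has at least $2^m/16$ elements. So the nonzero values of $c$ are

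- at least $1/4$ within $X$;
- equal to $1$ within $Y$;
- equal to $1/(2\sqrt s)\ge\sqrt5\lambda/2$ between $X$ and $Y$.

All of these exceed $\lambda$, so Proposition 8 applies.

Take any edge clique cover of the resulting graph, and fix $y\in Y$ and $r\in[s]$. For $a<b$, choose a clique $f(a,b)$ of the cover containing $y$ and $(r,a,b)$. When $a<b<c$, the vertices $(r,a,b)$ and $(r,b,c)$ are nonadjacent, so $f(a,b)\ne f(b,c)$.

Let $\Phi_a=\{f(a,b):b>a\}$ for $a\in[m]$. If $a<b$, then $f(a,b)\in\Phi_a\setminus\Phi_b$. These $m$ sets are therefore distinct, and $f$ takes at least $\log_2m$ values.

Vertices of $X$ with different $r$ are nonadjacent, so different $r$ use different cliques. Each $y$ thus lies in at least $s\log_2m$ cliques, and
$$\sigma(D)\ge\frac n2\cdot\frac1{6\lambda^2}\cdot\frac\ell2=\frac{n\ell}{24\lambda^2}.$$

(ii) Split the vertices into sets $X$ and $Y$ with $|X|=\lfloor n/2\rfloor$. As $n\ge25$, we have $|X|\ge2n/5$, and hence $|X|/s\ge2\lambda^2n$. Let $S_x=\{x\}$ for $x\in X$. For each $y\in Y$, let $S_y$ consist of an arbitrary $s$-subset of $X$ and $s$ further elements common to all of $Y$.

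The nonzero values of $c$ are $1/\sqrt{2s}$ between $X$ and $Y$, and at least $1/2$ within $Y$. They exceed $\lambda$, so every choice gives a $\lambda$-strong distribution. Different choices give different graphs, and their number is
$$\binom{|X|}s^{|Y|}\ge(2\lambda^2n)^{sn/2}\ge2^{\,n\ell/(12\lambda^2)}.$$

Let $g$ be the least integer such that each of these graphs is the common-ancestor graph of some MCM with at most $g$ edges. Using one latent per edge and per isolated vertex shows that $g\le n^2$. An MCM with at most $g$ edges has at most $g$ latents. Listing its edges shows that such MCMs yield at most $((n+g)^2+1)^g\le n^{5g}$ graphs. Comparing the two counts gives $g\ge n\ell/(60\lambda^2\log_2n)$. ∎

## 5 A GREEDY ALGORITHM AND THE COST IN SAMPLES

The bound of Proposition 6 can be met without knowing $\lambda$ or the true model.

> **Algorithm 1:** greedy construction of an MCM
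>
> **Input:** a dependency graph $D$
>
> 1. List the maximal cliques of $D$.
> 2. While some edge is uncovered, select a maximal clique containing the most uncovered edges.
> 3. Return the model with one latent parent for each selected clique and each isolated vertex.

For a $\lambda$-strong distribution, each $C_k$ lies in a maximal clique. The proof of Proposition 6 thus applies with $\mathcal C$ the family of maximal cliques, and at most $\gamma n/\lambda$ cliques are selected. There are at most $3^{n/3}$ maximal cliques, and they can be listed in time $3^{n/3}n^{O(1)}$ (Tomita et al., 2006). This also bounds the total running time. The output need not be minimal.

In practice $D$ must be estimated. Read in reverse, Proposition 6 says that a large minMCM makes this difficult.

**Proposition 11.** *Let $P$ be generated by an MCM and pairwise faithful to it, with $\theta=\theta(D)\ge1$.*

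*(i) For each measure in Proposition 5, at least $\theta/2$ edges of $D$ have strength less than $2\gamma n/\theta$.*

*(ii) Suppose each measurement takes at most $q$ values. Then at least $\theta/2$ edges $\{i,j\}$ have the following property. If a test of $M_i\perp\!\!\!\perp M_j$ uses $N$ independent samples of all the measurements, has level $\alpha$, and has power $\beta>\alpha$ at $P$, then*
$$N\ge0.87\,(\beta-\alpha)^2\Big(\frac{\theta}{(q-1)n}\Big)^2.$$

*Proof.* By Proposition 6, at most $\theta/2$ cliques cover all edges of strength at least $2\gamma n/\theta$. Adding the remaining edges as cliques gives a cover of $D$, so at least $\theta/2$ edges remain. This proves (i).

For (ii), apply (i) to the $\chi^2$ measure. Each edge obtained satisfies, in nats,
$$I(M_i;M_j)\le\chi^2_{ij}<\big(2\gamma(q-1)n/\theta\big)^2.$$
Define $Q$ by drawing $M_i$ and $M_j$ independently from their marginals, and then drawing the other measurements from their conditional law under $P$. Where that law is undefined, choose it arbitrarily. Then $Q$ satisfies the null hypothesis, and $\mathrm{KL}(P\|Q)=I(M_i;M_j)$. Pinsker's inequality gives
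$$\beta-\alpha\le\sqrt{N\,I(M_i;M_j)/2}.$$
The claim follows because $1/(2\gamma^2)>0.87$. ∎

In particular, a faithful binary model needing $\Omega(n^2)$ latents has $\Omega(n^2)$ dependencies that each take $\Omega(n^2)$ samples to detect at fixed level and power. For binary data, the bound cannot be improved by more than a logarithmic factor.

**Proposition 12.** *For even $n$ and odd $d\le n/2$, some MCM generates a pairwise faithful binary distribution with $\theta(D)=nd/2$ and the following property. Thresholding pairwise sample moments recovers $D$ with probability at least $1-1/n$ from any $N\ge96d^2\ln n$ samples.*

*Proof.* Put independent uniform signs on the edges of a $d$-regular bipartite graph, and let $M_i$ be the majority of the signs at vertex $i$. For an incident sign $L$, we have $\mathbb E[M_i\mid L]=aL$, where
$$a=2^{-(d-1)}\binom{d-1}{(d-1)/2}\ge(2d)^{-1/2}.$$
So $\mathbb EM_iM_j=a^2\ge1/(2d)$ on edges, while other pairs are independent with $\mathbb EM_iM_j=0$.

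Declare an edge when the sample mean of $M_iM_j$ exceeds $1/(4d)$. By Hoeffding's inequality, each decision is wrong with probability at most $e^{-N/(32d^2)}\le n^{-3}$. A union bound finishes the proof. ∎

## 6 APPLICATION

Markham and Grosse-Wentrup (2020) report 614 latents for 61 questionnaire items answered by 127 people. We have not reanalyzed these data, but the bounds help to interpret the number.

If any MCM generates the answers, then by Proposition 6 at most 461 of its roots supply a common cause for all pairs with absolute population correlation at least $0.1$. At most 153 do so for correlation at least $0.3$. If the distribution is pairwise faithful and its true graph needs 614 cliques, then by Proposition 11 at least 307 dependent pairs have absolute correlation below $0.151$.

This does not contradict their analysis. Their distance correlation threshold of $0.1$ corresponds to $\lambda=0.01$, where for $n=61$ our bound is weaker than $n^2/4$. It does show that a true model of that size would owe at least half of its latents to weakly correlated pairs.

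## 7 DISCUSSION

We close with the scope of the results and two remaining gaps.

### 7.1 SCOPE

The bounds on $\theta(D)$ and $\sigma(D)$ concern the true dependency graph. Deleting weak edges can split a true clique, so they need not hold for a thresholded graph. When weak edges are present, the statements about $F_\lambda$ in Propositions 6 and 7 still apply.

Proposition 6 also extends to acyclic functional causal models in which observed variables cause one another. Discard variables that are neither observed nor ancestors of an observed variable, attach a copy of each observed variable as a new sink, and regard the original variables as latent. Then at most $\gamma n/\lambda$ roots, possibly observed, supply a common ancestor for every pair of strength at least $\lambda$. Here a variable counts as its own ancestor.

### 7.2 OPEN QUESTIONS

We have not determined the best constant in Proposition 6, which lies between $1/2$ and $\gamma$. For fractional covers it is exactly $1/2$. Indeed, $\sqrt{w_{ik}w_{jk}}\le W_k/2$, so the weights $W_k/(2\lambda)$ on the sets $C_k$ cover each pair in $F_\lambda$ at least once. Their sum is at most $n/(2\lambda)$, and the triangle-free examples of Proposition 9 match this. Whether integral covers ever need more is open.

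When latents may cause other latents, Propositions 7 and 10(ii) determine the worst-case number of edges only up to a factor $O(\log n)$. For fixed $\lambda\le1/5$, clique cover models can need $\Theta(n\log n)$ edges. We do not know whether links between latents always reduce this to $O(n)$.
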